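\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A Short Proof of a Corrected Max-Weight Guarantee for Information Freshness in Multi-AP WLANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several access points (APs) share spectrum, the set of scheduled users determines how long a transmission frame lasts. Rajagopalan, Ni and Tripathi proposed a Max-Weight policy for minimizing Age of Information (AoI) in this setting. Their main guarantee contains the coefficient $\sqrt{2\bar\Delta_{SR}}$, where $\bar\Delta_{SR}\ge1$ is the mean frame length of the best stationary randomized policy. We first prove, by completing one square and summing over frames, that the guarantee holds with the coefficient $2$ for every network in their model. This gives the stated bound when $\bar\Delta_{SR}\ge2$ and removes its dependence on $\bar\Delta_{SR}$. We then refine the same square to cover $\bar\Delta_{SR}\ge1.54$. Finally, we show that some restriction is necessary: the stated bound is false for an explicit network with $\bar\Delta_{SR}=1$, and no coefficient below $3/2$ works for all networks. For $\bar\Delta_{SR}<1.54$ we obtain the stated bound only under an additional condition.
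\end{abstract}

\section{Introduction}

Wireless local area networks (WLANs) that carry control and monitoring traffic must keep the information at their receivers fresh. The usual measure of freshness is the Age of Information (AoI), which is the age of the newest update that a receiver holds \cite{survey}. With several access points (APs), simultaneous transmissions slow one another down. A scheduler therefore trades the number of updates in a frame against the length of that frame.

Rajagopalan, Ni and Tripathi \cite{rnt} address this tradeoff with a Max-Weight (MW) policy that minimizes quadratic Lyapunov drift per unit time. Their main result \cite[Theorem~4]{rnt} bounds the ratio $\rho^{MW}$ of its AoI to a lower bound $L_B$ by
\begin{equation}\label{eq:G}
\rho^{MW}\le\Big(2+\frac{\Psi_{LB}}{L_B}\Big)\Big(c+\frac{\Psi_{MW}}{L_B}\Big),
\end{equation}
with $c=\sqrt{2\bar\Delta_{SR}}$. Here $\bar\Delta_{SR}$ is the mean frame length of the optimal stationary randomized policy, and the $\Psi$ terms, defined below, account for aging inside frames.

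This paper gives \textbf{a short proof of \eqref{eq:G} with $c=2$ for every network in the model of \cite{rnt}}. We do not prove \eqref{eq:G} with $c=\sqrt{2\bar\Delta_{SR}}$ for every network, because \textbf{that statement is false}. The argument in \cite[Appendix~E]{rnt} reaches a bound of the form $C_1+\sqrt{C_1G}$ and then keeps only the second term. Its estimate of $G$ also replaces the second moment of the frame length by the squared mean. Restoring the omitted term would give $c=1+\sqrt{2\bar\Delta_{SR}}$, which always exceeds our coefficient $2$.

\textbf{Related Work:} Kadota et al.\ \cite{kadota} analyzed the quadratic MW policy for a single base station. The proof in \cite{rnt} follows their route. It bounds squared deviations of the ages, and returns to the mean age through the Cauchy--Schwarz, Jensen and triangle inequalities. Neely \cite{neely} developed drift-ratio policies for variable frame lengths, and we use his idea of comparing such a policy with a randomized one in every frame.

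The closest arguments to ours are those of Talak et al.\ \cite{talak1,talak2}. For one-slot transmissions under binary interference constraints, they prove a factor-$4$ guarantee by adding a penalty to the quadratic drift and telescoping. Their penalty is expressed through age peaks, which are related to the average age by conservation identities. Our main proof is a variable-frame version of this method in which the penalty is the age itself. It needs neither those identities nor a bound on squared deviations, and it works on each sample path. Our \textbf{key contributions} are as follows.
\begin{itemize}
\item \textbf{A Short Proof:} We prove \eqref{eq:G} with $c=2$ (Theorem~\ref{thm:main}). This implies the bound of \cite{rnt} when $\bar\Delta_{SR}\ge2$ and strictly improves it when $\bar\Delta_{SR}>2$.
\item \textbf{Short Frames:} We lower the coefficient to $379/216<1.755$, which covers $\bar\Delta_{SR}\ge1.54$. We also lower it to $3/2$, at the cost of an additive term that vanishes when MW uses only one-slot frames (Theorem~\ref{thm:short}).
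\item \textbf{A Counterexample:} We construct networks with $\bar\Delta_{SR}=1$ that violate \eqref{eq:G} for any given $c<3/2$, and in particular for $c=\sqrt{2\bar\Delta_{SR}}$ (Theorem~\ref{thm:grid}).
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:srp} recall the model and the quantities in \eqref{eq:G}. Section~\ref{sec:mw} contains the main proof and states its refinement. Section~\ref{sec:example} gives the counterexample. Our proofs take only definitions from \cite{rnt}.

\section{System Model}\label{sec:model}

\subsection{Transmission Times}
There are $N$ nodes with weights $w_i>0$, each attached to one AP. Let $\mathcal I$ be the family of sets containing at most one node per AP. Scheduling $S\in\mathcal I$ occupies a frame of $\Delta(S)$ slots, where $\Delta(S)$ is an arbitrary positive integer. An idle slot is the case $S=\emptyset$, $\Delta(\emptyset)=1$. Channels are reliable.

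Frame $b$ starts at time $t_b$, with $t_1=0$. It serves a set $S_b$ and has length $\Delta_b=\Delta(S_b)=t_{b+1}-t_b$. For a vector $x$ indexed by the nodes, we write
\[
\av{x}=\frac1N\sum_{i=1}^N w_ix_i,\qquad W=\av{1}.
\]
Operations inside the brackets are taken node by node.

\subsection{Age of Information}
The initial ages $A_i(0)\ge0$ are arbitrary. Every age grows by one per slot, except that $A_i(t_{b+1})=\Delta_b$ for $i\in S_b$. For the first $B$ frames, which last $T=t_{B+1}$ slots, define
\[
J_B=\frac1T\sum_{t=0}^{T-1}\av{A(t)},\qquad
\Psi_B=\frac WT\sum_{b=1}^B\frac{\Delta_b(\Delta_b-1)}2 .
\]
Since $A(t)=A(t_b)+(t-t_b)$ for $t_b\le t<t_{b+1}$,
\begin{equation}\label{eq:cost}
J_B=\frac1T\sum_{b=1}^B\Delta_b\av{A(t_b)}+\Psi_B .
\end{equation}
Under the MW policy, we denote the upper limits of $J_B$ and $\Psi_B$ by $J^{MW}$ and $\Psi_{MW}$. These are the quantities of \cite{rnt} whenever the limits used there exist. Frame lengths are bounded, so nothing is lost by stopping at frame boundaries. Our upper bounds hold on every sample path. If ties are broken at random, one may take expectations of both sides.

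\section{Lower Bound and Stationary Randomized Policies}\label{sec:srp}

A stationary randomized policy draws the sets $S_b$ independently from a probability distribution $\mu$ on $\mathcal I$. The share of time that it spends on $S$ is
\[
p_S=\frac{\mu_S\Delta(S)}{\sum_{S'}\mu_{S'}\Delta(S')} .
\]
Its throughputs and its time-averaged frame length are
\[
q_i=\sum_{S\ni i}\frac{p_S}{\Delta(S)}\le1,\qquad
D=\sum_Sp_S\Delta(S)\ge1 .
\]
Define
\[
R(\mu)=\av{1/q},\qquad F(\mu)=R(\mu)+\tfrac12W(D-1),
\]
both being infinite if some $q_i=0$. The expression $F(\mu)$ is the formula given in \cite{rnt} for the AoI of the policy $\mu$. The optimal stationary randomized policy $\mu^*$ minimizes $F$, and $\bar\Delta_{SR}=\sum_S\mu^*_S\Delta(S)$.

The lower bound $L_B$ of \cite{rnt} is the minimum of $\frac12\av{1/q-1}$ over the long-run throughput vectors $q$ of all policies. These are exactly the vectors $q(\mu)$. Indeed, the throughput over $B$ frames is $q(\mu)$ for the empirical distribution $\mu$ of $S_1,\dots,S_B$, and the vectors $q(\mu)$ form a compact set. Conversely, the policy $\mu$ achieves $q(\mu)$ by the law of large numbers. Hence, with $\mu^{LB}$ a minimizer of $R$, the constants of \cite{rnt} are
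\[
L_B=\frac{R(\mu^{LB})-W}2,\qquad
\Psi_{LB}=\frac{W\big(D(\mu^{LB})+1\big)}2 .
\]
In particular,
\begin{equation}\label{eq:FLB}
2L_B+\Psi_{LB}=F(\mu^{LB}).
\end{equation}
We assume $L_B>0$, so that $\rho^{MW}=J^{MW}/L_B$ is defined. Multiplying \eqref{eq:G} by $L_B$ and using $\Psi_{LB}\Psi_{MW}\ge0$, we see that \eqref{eq:G} follows from
\begin{equation}\label{eq:suff}
J^{MW}\le c\,F(\mu^{LB})+2\Psi_{MW}.
\end{equation}

\section{Lyapunov Policy}\label{sec:mw}

Let $L(t)=\av{A(t)^2}$, and let $1_S$ be the indicator vector of $S$. Serving $S$ changes the age vector $A$ into $\Delta(S)+(1-1_S)A$. The change in $L$, divided by the frame length, is therefore
\begin{equation}\label{eq:phi}
\phi(S,A)=\av{\Delta(S)+2A-1_S\Big(2A+\frac{A^2}{\Delta(S)}\Big)}.
\end{equation}
The MW policy of \cite{rnt} chooses $S_b$ to minimize $\phi(S,A(t_b))$ over $S\in\mathcal I$. We write $\phi_b$ for the minimum value.

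\begin{theorem}\label{thm:main}
For every network, all initial ages, any tie-breaking rule and every distribution $\mu$,
\[
J^{MW}\le2F(\mu)+\Psi_{MW}.
\]
Consequently \eqref{eq:G} holds with $c=2$, and it holds with $c=\sqrt{2\bar\Delta_{SR}}$ whenever $\bar\Delta_{SR}\ge2$.
\end{theorem}

\begin{proof}
We may assume that every $q_i>0$. Let $A=A(t_b)$. A minimum is at most an average, and $2A\ge2A/\Delta(S)$, so
\begin{equation}\label{eq:avg}
\phi_b\le\sum_Sp_S\,\phi(S,A)\le\av{D+2A-qA(A+2)}.
\end{equation}
Expanding $q(A+1-2/q)^2\ge0$ and using $q\le1$ gives $qA(A+2)\ge4A+3-4/q$. Thus
\[
\phi_b+2\av{A(t_b)}\le4R(\mu)+W(D-3)\le4F(\mu).
\]
Multiply by $\Delta_b$ and sum over $b\le B$. Since $\sum_b\Delta_b\phi_b=L(T)-L(0)\ge-L(0)$, equation \eqref{eq:cost} yields
\[
J_B\le2F(\mu)+\Psi_B+\frac{L(0)}{2T}.
\]
Let $B\to\infty$. The choice $\mu=\mu^{LB}$ gives \eqref{eq:suff} with $c=2$.
\end{proof}

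The comparison in \eqref{eq:avg} weights each set by its share of time. The resulting rates $q_i$ are measured per slot, which is why no mean frame length appears in the coefficient.

\subsection{Short Frames}
The proof above centers the square at the fixed point $2/q_i$. Between two deliveries, however, the age of a node rises linearly. Letting the center rise with it improves the coefficient. Let $M$ be the length of the longest frame that MW uses.

\begin{theorem}\label{thm:short}
In the setting of Theorem~\ref{thm:main},
\begin{align}
J^{MW}&\le\tfrac32F(\mu)+2\Psi_{MW}+\tfrac12W(M-1),\label{eq:a}\\
J^{MW}&\le\tfrac{379}{216}F(\mu)+2\Psi_{MW}.\label{eq:b}
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:short}.
\end{proof}

\begin{corollary}\label{cor:range}
Inequality \eqref{eq:G} holds with $c=379/216$ for every network. It holds with $c=\sqrt{2\bar\Delta_{SR}}$ if $\bar\Delta_{SR}\ge1.54$, and also if
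\[
\Big(\sqrt{2\bar\Delta_{SR}}-\tfrac32\Big)(2L_B+\Psi_{LB})\ge\tfrac12W(M-1).
\]
\end{corollary}
\begin{proof}
Take $\mu=\mu^{LB}$ in Theorem~\ref{thm:short}, and use \eqref{eq:FLB}, \eqref{eq:suff} and $(379/216)^2<3.08$.
\end{proof}

The last condition covers every fixed $\bar\Delta_{SR}>9/8$ once $L_B$ is large enough compared with $WM$.

\section{A Counterexample}\label{sec:example}

We now show that the conditions in Corollary~\ref{cor:range} cannot simply be dropped. Call a set \emph{short} if $\Delta(S)=1$ and \emph{long} if $\Delta(S)\ge2N+2$. Call a network \emph{two-level} if every set in $\mathcal I$ is short or long and all singletons are short. Such networks express binary interference constraints within the model.

\begin{lemma}\label{lem:two}
In a two-level network, MW always selects a short set of largest \emph{score} $\sum_{i\in S}w_iA_i(A_i+2)$. Moreover $\bar\Delta_{SR}=1$, and \eqref{eq:G} is equivalent to $J^{MW}\le c\min_\mu R(\mu)$.
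\end{lemma}
\begin{proof}
For a long set, $2A\le2N+A^2/(2N)$ and \eqref{eq:phi} give
\[
\phi(S,A)-\av{2A}\ge2W-\av{A^2}/N .
\]
For the singleton that maximizes $w_iA_i^2$, the left side is at most $W-\av{A^2}/N$. So MW uses only short sets, among which minimizing \eqref{eq:phi} means maximizing the score. In particular $\Psi_{MW}=0$.

Every vector of time shares $p$ comes from a policy, namely $\mu_S\propto p_S/\Delta(S)$. Dividing a positive share of a long set equally among the $N$ singletons raises every $q_i$ and lowers $D$. Hence $\mu^*$ and $\mu^{LB}$ use only short sets. Thus $\bar\Delta_{SR}=1$, and \eqref{eq:FLB} becomes $2L_B+\Psi_{LB}=\min_\mu R(\mu)$.
\end{proof}

\begin{theorem}\label{thm:grid}
For each integer $m\ge2$, there are a two-level network with unit weights and a choice of initial ages such that
\[
J^{MW}=\tfrac32m-1,\qquad\min_\mu R(\mu)=m .
\]
Hence no $c<3/2$ makes \eqref{eq:G} true for all networks, and \eqref{eq:G} fails with $c=\sqrt{2\bar\Delta_{SR}}=\sqrt2$ for every $m\ge12$.
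\end{theorem}
\begin{proof}
Arrange the nodes in a grid with $m$ rows and $P=3m-3$ columns, and give each node its own AP. A set is short if it lies in one row or one column, and long otherwise.

No set delivers more than $P$ updates per slot, so $\sum_iq_i\le P$. By convexity, $R(\mu)\ge N/P=m$. Choosing a full row uniformly at random attains this value.

Start the columns at ages $1,2,\dots,P$. The oldest column has score $mP(P+2)$, which equals $P(2P^2+10P+12)/6$. Every row has the smaller score
\[
\sum_{a=1}^Pa(a+2)=\frac{P(2P^2+9P+7)}6 .
\]
So MW serves the oldest column, with no tie, and the column ages are again $1,\dots,P$ in some order. This repeats forever, and $J^{MW}=(P+1)/2=\frac32m-1$. The remaining claims follow from Lemma~\ref{lem:two} and $17/12>\sqrt2$.
\end{proof}

For $m=12$, the oldest column scores $13860$ and each row scores $13651$. The average age is $17$, while the bound of \cite{rnt} allows only $12\sqrt2<16.98$. Table~\ref{tab:grid} shows that the gap widens with $m$.

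\begin{table}[ht]
\centering
\caption{The grid networks of Theorem~\ref{thm:grid}. In each, $\bar\Delta_{SR}=\Psi_{LB}=1$ and $\Psi_{MW}=0$.}
\label{tab:grid}
\begin{tabular}{c|cc|cc}
\hline
$m$ & $L_B$ & $J^{MW}$ & $\rho^{MW}$ & Bound stated in \cite{rnt}\\
\hline
12 & 5.5 & 17 & 3.091 & 3.086\\
100 & 49.5 & 149 & 3.010 & 2.857\\
$\to\infty$ & & & 3 & $2\sqrt2$\\
\hline
\end{tabular}
\end{table}

Together, \eqref{eq:a} and Theorem~\ref{thm:grid} show that $3/2$ is exactly the best coefficient for two-level networks. The statement in \cite{rnt} places no condition on the initial ages. Requiring them to be equal would not repair it, as we show in Appendix~\ref{app:equal}.

\section{Conclusion}

One comparison, one square and one telescoping sum prove the Max-Weight guarantee \eqref{eq:G} with $c=2$. The coefficient $\sqrt{2\bar\Delta_{SR}}$ stated in \cite{rnt} is valid when $\bar\Delta_{SR}\ge1.54$ and can fail when $\bar\Delta_{SR}=1$. We have not characterized the networks with $\bar\Delta_{SR}<1.54$ for which it is valid, and we have not treated the local-search approximation of \cite{rnt}. The best coefficient for arbitrary frame lengths lies between $3/2$ and $379/216$, and we leave its value open.

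\begin{thebibliography}{9}
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown III, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, 2021. arXiv:2007.08564.
\bibitem{rnt} A.~R. Rajagopalan, J.~Ni, and V.~Tripathi, ``Optimizing information freshness for wireless local area networks with multiple APs,'' arXiv:2604.23796, Apr. 2026.
\bibitem{kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, 2018. arXiv:1801.01803.
\bibitem{neely} M.~J. Neely, ``Dynamic optimization and learning for renewal systems,'' \emph{IEEE Trans. Autom. Control}, 2013. arXiv:1011.5942.
\bibitem{talak1} R.~Talak, S.~Karaman, and E.~Modiano, ``Optimizing age of information in wireless networks with perfect channel state information,'' in \emph{Proc. WiOpt}, 2018. arXiv:1803.06471.
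\bibitem{talak2} R.~Talak, I.~Kadota, S.~Karaman, and E.~Modiano, ``Scheduling policies for age minimization in wireless networks with unknown channel state,'' in \emph{Proc. IEEE ISIT}, 2018. arXiv:1805.06752.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:short}}\label{app:short}

Assume that every $q_i>0$, and write $R=R(\mu)$. For any real $z$, the square $q(A+1-z/q)^2\ge0$ gives
\[
qA(A+2)\ge2z(A+1)-z^2/q-1 .
\]
For a slot $t$ in frame $b$, put $r(t)=t-t_b$, so that $A(t_b)=A(t)-r(t)$. By \eqref{eq:avg}, any real numbers $z_i=z_i(t)$ satisfy
\begin{multline}\label{eq:slot}
\phi_b+\av{2(z-1)A(t)}\\
\le\av{D+1-2z+z^2/q+2(z-1)r(t)}.
\end{multline}

Fix $B$. As in the sample-path analysis of \cite{kadota}, cut the slots $0,\dots,T-1$ into \emph{runs} at the delivery times of node $i$. On a run of $Y$ slots, its ages are $h+1,\dots,h+Y$ for some $h$, with mean $\bar A=h+(Y+1)/2$. Except on the first run, $h+1$ is the length of the frame that has just ended.

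Fix parameters $\zeta$ and $s\ge0$. In the $k$th slot of the run, choose
\[
z_i=\zeta+\frac sY\Big(k-\frac{Y+1}2\Big).
\]
The numbers $1,\dots,Y$ have variance $(Y^2-1)/12$. So on this run $z_i$ has mean $\zeta$, mean square at most $\zeta^2+s^2/12$, and maximum at most $\zeta+s/2$. The mean of $2(z_i-1)A_i$ is
\[
2(\zeta-1)\bar A+\frac{s(Y^2-1)}{6Y}\ge2(\zeta-1)\bar A+\frac s3(\bar A-h-1).
\]
Let $H_B=\frac1T\av{\sum_{\text{runs}}Yh}$. Average \eqref{eq:slot} over all $T$ slots. The average of $Wr(t)$ is $\Psi_B$, and the drift terms telescope as before. We obtain
\begin{align}
\big(2\zeta-2+\tfrac s3\big)J_B
&\le\big(\zeta^2+\tfrac{s^2}{12}\big)R+(2\zeta-2+s)\Psi_B\notag\\
&\quad+\big(D+1-2\zeta+\tfrac s3\big)W\notag\\
&\quad+\tfrac s3H_B+L(0)/T .\label{eq:master}
\end{align}

\emph{Proof of \eqref{eq:a}.} Theorem~\ref{thm:main} gives $J^{MW}<\infty$, so every node is eventually served. The first runs therefore contribute $O(1/T)$ to $H_B$. All other runs have $h\le M-1$. With $\zeta=3/2$ and $s=3$, inequality \eqref{eq:master} gives
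\[
2J_B\le3R+W(D-1)+4\Psi_B+W(M-1)+O(1/T).
\]
Since $3R+W(D-1)\le3F(\mu)$, this proves \eqref{eq:a}.

\emph{Proof of \eqref{eq:b}.} On each run, $(Y-3h)^2\ge0$ and $\bar A\ge h+Y/2$ give $Yh\le\frac14Y\bar A+\frac98h^2$. The runs of a node after the first follow distinct frames $b$, and for these $h^2\le\Delta_b(\Delta_b-1)$. Hence
\[
H_B\le\tfrac14J_B+\tfrac94\Psi_B+O(1/T).
\]
With $\zeta=11/6$ and $s=4/3$, inequality \eqref{eq:master} gives
\[
\tfrac{19}9J_B\le\tfrac{379}{108}R+\big(D-\tfrac{20}9\big)W+3\Psi_B+\tfrac49H_B+\tfrac{L(0)}T .
\]
Substituting the bound on $H_B$ yields $2J_B\le\frac{379}{108}F(\mu)+4\Psi_B+O(1/T)$, which proves \eqref{eq:b}. \qed

\section{A Counterexample with Equal Initial Ages}\label{app:equal}

We construct a two-level network in which all ages start at $1$, ties are broken by node index as specified below, and \eqref{eq:G} fails with $c=\sqrt2$. Two extra APs act as a clock that steers many grids, one at a time, into the cycle of Theorem~\ref{thm:grid}.

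\emph{The network.} Let $\ell$ be a large multiple of $33$. Take $n=\ell(\ell-1)/33$ copies of the $12\times33$ grid, with unit weights and columns numbered modulo $33$. Add one AP with nodes $x_0,\dots,x_{\ell-1}$ and one with nodes $y_0,\dots,y_\ell$. These \emph{clock nodes} have weight $v=35000/\ell$. The pair
\[
C(t)=\{x_{t\bmod\ell},\ y_{t\bmod(\ell+1)}\}
\]
determines $t$ modulo $\ell(\ell+1)$. Split the residues $2\ell,\dots,\ell(\ell+1)-1$ into $n$ \emph{windows} of $33$ consecutive values.

A set $S\in\mathcal I$ is short if it satisfies both conditions below, and long otherwise.
\begin{itemize}
\item Its part in each grid lies in one row or one column.
\item If $C(t)\subseteq S$ with $t$ in window $k$, then its part in grid $k$ lies in column $t\bmod33$.
\end{itemize}
Ties are broken in favor of clock nodes with smaller indices.

\emph{The grids.} Suppose that MW has selected the clock pair $C(t)$ in every slot $t$ so far. Before its first window, a grid has constant ages along each row. MW then serves an oldest row, and the ages stay at most $12$. During that window, MW serves the $33$ columns in turn, and the ages stay at most $44$. From then on, column $t\bmod33$ is the oldest in slot $t$, and the grid follows the cycle of Theorem~\ref{thm:grid}. Later windows permit exactly that column.

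\emph{The clock.} We show by induction that MW does select $C(t)$. For $t<2\ell$, this pair restricts no grid, and it consists of the oldest node of smallest index at each clock AP. So it is selected.

For $t\ge2\ell$, the clock ages are $1,\dots,\ell$ at one AP and $1,\dots,\ell+1$ at the other, and $C(t)$ is the oldest pair. Consider any short set with a different clock part. Replace that part by $C(t)$, and delete the nodes in the grid that $C(t)$ restricts, if there is one. The new set is short. Its score gains at least $v(2\ell+1)>70000$ and loses at most $33\cdot44\cdot46<70000$. So MW again selects $C(t)$.

\emph{The ratio.} Every grid eventually has mean age $17$, so $NJ^{MW}\ge17\cdot396n$. Now consider the policy that chooses one of $C(0),\dots,C(\ell)$ and one row in each grid, uniformly at random. It uses only short sets, and it shows that
\[
N\min_\mu R(\mu)\le12\cdot396n+v(2\ell+1)(\ell+1).
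\]
The last term is $O(\ell)=o(n)$. Since $17/12>\sqrt2$, we have $J^{MW}>\sqrt2\min_\mu R(\mu)$ for large $\ell$. By Lemma~\ref{lem:two}, \eqref{eq:G} fails with $c=\sqrt{2\bar\Delta_{SR}}$. \qed

\end{document}
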